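# The Exponent 4/3 in Role Mining with Negative Authorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extended Boolean matrix decomposition (EBMD) writes the permissions of each user as a union of roles minus a union of roles. One reason for using it is that negative authorizations tend to save roles. We ask what saving is guaranteed when each user holds at most $d$ of the $n$ permissions. For $n\ge d^{4/3}$, the smallest fixed set of roles that can serve every such user has size between $\Omega(d^{4/3}\log n/\log d)$ and $O(d^{4/3}\log n)$. Grants alone need $n$ roles, and denials alone need $\Omega(\min\{d^2,n\})$. For $m$ given users with $d^{4/3}\le n\le m\le 2^d$, we determine the worst-case number of roles up to a constant factor, in terms of the optimal size of disjunct matrices. If $n$ is also polynomial in $d$, this number is $\Theta(d\log n+(d\log m)^{2/3})$. With a fixed number $L\ge2$ of alternating priority tiers, denial being the highest, the exponent $4/3$ becomes $1+1/(2^L-1)$.

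**Index Terms**—RBAC, EBMD, negative authorization, cover-free families.

## 1 Introduction

Role mining looks for a small set of roles from which the permissions of all users can be rebuilt. Lu, Vaidya, Atluri, and Hong [13], [14] introduced EBMD, in which a role may be granted or denied to a user, and denial prevails. Their examples and experiments show that this can reduce the number of roles. They do not say how large a reduction one can count on.

We study that question for users with at most $d$ permissions each. This restriction is of no help in conventional role mining, where $n$ users with distinct single permissions already need $n$ roles. With negative authorizations it helps a great deal, as a small example suggests.

$$\begin{array}{|c|c|c|}\hline p_1&p_2&p_3\\\hline p_4&p_5&p_6\\\hline p_7&p_8&p_9\\\hline\end{array}$$

Fig. 1. The roles are the three rows, the three columns, and the diagonal $\{p_1,p_5,p_9\}$.

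Suppose that a user needs $\{p_1,p_5\}$ in Fig. 1. Grants alone fail, since no role lies inside this set. Granting everything and then denying roles also fails, since $p_2$ and $p_4$ cannot be denied without losing $p_1$ or $p_5$. Together the two signs succeed: deny the last row and column, and grant the diagonal. The grant only has to avoid the two unwanted permissions that survive the denials.

In general, up to logarithmic factors, $d^2/\ell$ roles suffice to leave fewer than $\ell$ survivors, and $\ell^2$ further roles suffice to avoid them. The choice $\ell=d^{2/3}$ gives $d^{4/3}$. Most of our work goes into proving that no design does substantially better.

We make three contributions, all for $d\ge2$ and $n\ge d^{4/3}$.

1. We determine, within a factor $O(\log d)$, how many roles are needed to serve every possible user with at most $d$ permissions. The exponent of $d$ is $4/3$. The bounds that follow directly from earlier work place it between 1 and 2.
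2. For $m$ given users with $n\le m\le2^d$, we prove worst-case upper and lower bounds that agree up to an absolute constant.
3. We determine the exponent for every fixed number of alternating priority tiers, with denial on top.

## 2 Extended Boolean Matrix Decomposition with Tiers

The permissions form the set $[n]=\{1,\dots,n\}$. A *catalog* is a list of roles $C_1,\dots,C_k\subseteq[n]$. Logarithms are natural unless a base is shown.

**Definition 1 (Tiered assignment).** *An $L$-tier assignment is a sequence $T_1,\dots,T_L\subseteq[k]$. The level $\lambda(y)$ of a permission $y$ is the least $i$ such that $y\in C_j$ for some $j\in T_i$. If there is no such $i$, then $\lambda(y)=L+1$. The assignment realizes the set of permissions of even level.*

Odd tiers deny, even tiers grant, and earlier tiers prevail. For $L=2$, the realized set is
$$\bigcup_{j\in T_2}C_j\setminus\bigcup_{j\in T_1}C_j .$$
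Hence a Boolean matrix has an EBMD $B\odot C$ with $k$ roles exactly when some catalog of $k$ roles realizes all its rows with two tiers.

Lu et al. also consider *rich roles* $(P^+,P^-)$. These contain negative permissions and are assigned only positively.

**Property 1.** *The optimal numbers of roles in the two forms of EBMD differ by a factor of at most two.*

Indeed, a role $C_j$ can be replaced by the rich roles $(C_j,\emptyset)$ and $(\emptyset,C_j)$, and a rich role by the roles $P^+$ and $P^-$. Our two-tier bounds therefore apply to both forms.

**Definition 2 (Closure and residues).** *For $X\subseteq[n]$, let $\Gamma(X)=\{j:C_j\cap X\ne\emptyset\}$, and write $\Gamma(y)=\Gamma(\{y\})$. The closure of $X$ is*
$$\mathrm{cl}(X)=\{y:\Gamma(y)\subseteq\Gamma(X)\}.$$
*The residues of $S\subseteq[n]$ are $X_0=S$ and, for $i\ge1$,*
$$X_i=\begin{cases}\mathrm{cl}(X_{i-1})\setminus S,& i\text{ odd},\\ \mathrm{cl}(X_{i-1})\cap S,& i\text{ even}.\end{cases}$$

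Closure is monotone in $X$, and adding roles can only shrink it. Consecutive residues are disjoint.

**Lemma 1.** *A catalog realizes $S$ with $L$ tiers if and only if $X_L=\emptyset$.*

**Proof.** Suppose that an assignment realizes $S$. Then $\lambda(y)\equiv i\pmod 2$ for $y\in X_i$. We show that $\lambda\ge i+2$ on $X_i$ for $0\le i\le L$. This is clear for $i=0$. Let $y\in X_i$ with $i\ge1$. Every role containing $y$ meets $X_{i-1}$, where $\lambda\ge i+1$, so no such role occurs in $T_1,\dots,T_i$. Thus $\lambda(y)\ge i+1$, and parity gives $\lambda(y)\ge i+2$. Since $\lambda\le L+1$, we obtain $X_L=\emptyset$.

Conversely, let $X_L=\emptyset$ and put $T_i=[k]\setminus\Gamma(X_{i-1})$. Suppose that $y$ is decided wrongly, and let $i=\lambda(y)$. Then $y\in S$ exactly when $i-1$ is even. If $i\ge2$, then $y$ lies in no role of $T_{i-1}$, so $y\in\mathrm{cl}(X_{i-2})$. In every case it follows that $y\in X_{i-1}$. For $i\le L$ this contradicts the choice of $T_i$. For $i=L+1$ it contradicts $X_L=\emptyset$. □

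## 3 Problems

### 3.1 Primary Problems

**Problem 1 (Given users).** *Find the least $k=R_L(m,n,d)$ such that every family of at most $m$ subsets of $[n]$, each of size at most $d$, is realized with $L$ tiers by some catalog of $k$ roles.*

Thus $R_2(m,n,d)$ is the largest EBMD rank of an $m\times n$ matrix with at most $d$ ones per row. An organization may also want roles that never have to change when users arrive.

**Problem 2 (Universal catalog).** *Find the least size $U_L(n,d)$ of a catalog that realizes, with $L$ tiers, every subset of $[n]$ of size at most $d$.*

Unless stated otherwise, we assume
$$L\ge2,\qquad d\ge2,\qquad d^{4/3}\le n\le m. \tag{1}$$
In particular, $n\ge3$ and $\log n>1$. For real $a\ge0$, there are at most $(n+1)^a\le n^{2a}$ subsets of $[n]$ of size at most $a$. Hence $U_L(n,d)=R_L(n^{2d},n,d)$. Implicit constants are absolute unless indicated.

### 3.2 A Subproblem

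The universal problem with one tier is a classical problem of group testing.

**Problem 3 (Disjunct catalog).** *A catalog is $\ell$-disjunct if $\mathrm{cl}(F)=F$ whenever $|F|\le\ell$. Find the least size $t(\ell,n)$ of such a catalog.*

Singleton roles give $t(\ell,n)\le n$. One role for each value of each binary digit gives $t(1,n)\le2\lceil\log_2n\rceil\le5\log n$. We use two further known bounds, for $1\le\ell<n$. The first is due to Bassalygo (see [6], [7]):
$$t(\ell,n)\ge\min\left\{\tbinom{\ell+2}{2},\,n\right\}. \tag{2}$$
The second is due to Kautz and Singleton [12]. For an integer $\kappa\ge1$ and a prime $q$,
$$t(\ell,n)\le q^2\quad\text{if }q>\ell(\kappa-1)\text{ and }q^\kappa\ge n. \tag{3}$$

Our results are expressed through the following quantities, where $\ell$ ranges over integers:
$$\Phi=\min_{1\le\ell\le d}\left(\frac{d\log m}{\ell}+t(\ell,n)\right),\qquad \mu=\min\left\{d,\frac{\log m}{\log n}\right\},\qquad \alpha=\frac{2^{L-1}}{2^L-1}.$$
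Note that $1\le\mu\le d$ and $1/2<\alpha\le2/3$.

## 4 Lower Bound Analysis

We begin with a counting bound. We then prove a bound for two tiers that loses only a constant, and a bound for any number of tiers that loses a logarithm.

**Lemma 2.** *Under (1), $R_L(m,n,d)\ge d\log n/(4L)$.*

**Proof.** There are at least $(n/d)^{dm}\ge n^{dm/4}$ sequences of $m$ sets of size $d$. Only the first tier in which a role occurs matters. So catalogs of $k$ roles realize at most $2^{kn}(L+1)^{km}\le(2L+2)^{km}$ sequences in total. Finally, $\log(2L+2)\le L$. □

For the next proof we need the Harris inequality [10]: under a product measure on subsets of $[n]$, the probability that several increasing events all occur is at least the product of their probabilities.

**Theorem 1.** *Assume (1) and $m\le2^d$. Then $R_2(m,n,d)=\Omega(d\log n+\Phi)$.*

**Proof.** By Lemma 2, we may assume $\Phi>20d\log n$. It then suffices to prove $R_2>k$ for $k=\lfloor\Phi/3200\rfloor$.

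Taking $\ell=1$ in the definition of $\Phi$ gives $\Phi\le d\log m+5\log n$. Hence $\Phi\le2d\log m$ and $m\ge n^{10}$. Since $m\le2^d$, we also have $d\ge10$. Taking $\ell=d$ gives $\Phi\le2n$, so $k\le n/1600$.

Now fix $\ell=\lceil 2d\log m/\Phi\rceil$. Then
$$\ell\le\frac{4d\log m}{\Phi}\le\frac{\log m}{5}\le d. \tag{4}$$
Since $d\log m/\ell\le\Phi/2$, the definition of $\Phi$ gives $t(\ell,n)\ge\Phi/2>10k$.

Consider any catalog of $k$ roles, and ignore its empty roles. We show that it fails on a random user with probability much larger than $1/m$.

*Step 1: Many permissions are hard to deny.* Choose $H_0\subseteq[n]$ by including each permission independently with probability $1/4$. Call a role crowded if more than half of it lies in $H_0$. By Chebyshev's inequality, $C_j$ is crowded with probability at most $3/|C_j|$. Deleting all members of crowded roles from $H_0$ therefore removes at most $3k$ permissions in expectation. So there is a set $H$ with
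$$|H|\ge n/4-3k\ge n/5,\qquad |C_j\cap H|\le|C_j|/2\ \text{ for all }j.$$

Let $\omega(y)=\sum_{j\in\Gamma(y)}1/|C_j|$. These weights sum to at most $k$. Hence
$$G=\{y\in H:\omega(y)\le10k/n\}$$
has at least $n/10$ elements.

*Step 2: A few of them block a grant.* The restriction of the catalog to $G$ is not $\ell$-disjunct. Otherwise, ten copies of it on disjoint ground sets, restricted to $n$ points, would give $t(\ell,n)\le10k$. So there are $x\in G$ and $F\subseteq G\setminus\{x\}$ with $|F|\le\ell$ and $x\in\mathrm{cl}(F)$.

*Step 3: A random user meets this obstruction.* Let $S$ contain each permission independently with probability $p=d/(8n)$. Let $E$ be the event that

- $S\cap F=\emptyset$,
- $x\in S$, and
- $S$ meets $C_j\setminus F$ for every $j\in\Gamma(F)$.

On $E$ we have $F\subseteq X_1$ and $x\in X_2$. By Lemma 1, $S$ is then not realized.

The second and third conditions are increasing, and they are independent of the first. Moreover, $|C_j\setminus F|\ge|C_j|/2$. The Harris inequality gives
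$$\Pr[E]\ge(1-p)^\ell\,p\prod_{j\in\Gamma(F)}\left(1-e^{-p|C_j|/2}\right).$$
For $u>0$ we have $(1-e^{-u})^{-1}=1+1/(e^u-1)\le e^{1/u}$. By (4), the product is therefore at least
$$\exp\Big(-\frac2p\sum_{y\in F}\omega(y)\Big)\ge\exp\Big(-\frac{160\,\ell k}{d}\Big)\ge m^{-1/5}.$$
Also, $(1-p)^\ell\ge e^{-\ell}\ge m^{-1/5}$ and $p\ge1/n\ge m^{-1/10}$. Thus $\Pr[E]\ge m^{-1/2}$. On the other hand,
$$\Pr[|S|>d]\le\tbinom nd p^d\le(e/8)^d\le2^{-d}\le1/m .$$
So with probability at least $m^{-1/2}-m^{-1}$, the set $S$ has size at most $d$ and is not realized.

*Step 4: One family defeats all catalogs.* Draw $m$ independent copies of $S$, and keep those of size at most $d$. A fixed catalog realizes all the kept sets with probability at most $e^{1-\sqrt m}\le e^{1-n^5}$. There are at most $2^{n^2}$ catalogs of $k$ roles, and $2^{n^2}e^{1-n^5}<1$. Hence some outcome is realized by none of them. □

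For larger $m$, or for more tiers, we build the obstruction directly. The tool is the following lemma.

**Lemma 3.** *Consider a catalog of $k$ roles and an integer $s\ge1$. Let $Q$ be the number of nonempty subsets of $[k]$ of size at most $s$. Suppose that $V,Z\subseteq[n]$ and $w\ge0$ satisfy $|\Gamma(y)\setminus\Gamma(Z)|\le ws$ for all $y\in V$. Then there is $W\subseteq V$ with $|W|\le Q$ such that, for every $F\subseteq V$, some $Y\subseteq W$ satisfies*
$$F\subseteq\mathrm{cl}(Z\cup Y),\qquad |Y|\le(w+1)|F|.$$

**Proof.** For each nonempty $J\subseteq[k]$ with $|J|\le s$, choose a representative $y_J\in V$ with $J\subseteq\Gamma(y_J)$, if one exists. Let $W$ be the set of representatives. For each $y\in F$, split $\Gamma(y)\setminus\Gamma(Z)$ into at most $\lceil w\rceil$ nonempty pieces of size at most $s$. Every piece has a representative, because $y$ itself was a candidate. Let $Y$ consist of these representatives. □

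**Theorem 2.** *Under (1),*
$$R_L(m,n,d)=\Omega\left(\frac1{L^3}\Big(d+\frac{(d\mu)^\alpha}{\log d}\Big)\log n\right).$$

**Proof.** Put
$$K=\frac{(d\mu)^\alpha}{100L^2},\qquad s=\left\lfloor\frac{3\log n}{4\log d}\right\rfloor\ge1 .$$
If $K<d$, the claim follows from Lemma 2. So assume $K\ge d$. Then $d^{4/3}\ge(d\mu)^{2/3}\ge400d$, which gives $n\ge400d$ and $\mu\ge4$. We prove $R_L>Ks$. Together with Lemma 2, this gives the claim.

*The users.* Take a prime $q\in[n/2,n]$, and identify $\mathbb F_q$ with a subset of $[n]$. Let $h=\lfloor d/2\rfloor$, so that $d/3\le h<q$. The users are all sets
$$\{u+iv:1\le i\le h\}\cup Y,\qquad u,v\in\mathbb F_q,\quad Y\subseteq[n],\quad |Y|\le\mu/4. \tag{5}$$
Each has size at most $d$, and there are at most $n^{2+\mu/2}\le n^\mu\le m$ of them.

Fix a catalog of $k\le Ks$ roles. We find a set of the form (5) that it does not realize. The number $Q$ in Lemma 3 satisfies
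$$k\le Q\le\sum_{i=1}^s\frac{(Ks)^i}{i!}\le(eK)^s\le\frac{e\,d^{4s/3}}{100L^2}\le\frac{en}{100L^2}. \tag{6}$$

*Step 1: Choosing the progression.* Let $Z_0=\{u+iv:1\le i\le h\}$ with $u,v$ uniform and independent. Its $h$ terms are uniform and pairwise independent. By Chebyshev's inequality, $Z_0$ misses a role $C_j$ that meets $\mathbb F_q$ with probability at most $q/(h|C_j\cap\mathbb F_q|)$. Therefore
$$\mathbb E\sum_{y\in\mathbb F_q}|\Gamma(y)\setminus\Gamma(Z_0)|\le kq/h .$$
Fix $Z_0$ for which the sum is at most $kq/h$. At least $q/2$ elements $y$ then satisfy
$$|\Gamma(y)\setminus\Gamma(Z_0)|\le2k/h\le6Ks/d.$$
Let $V_0$ consist of those lying outside $Z_0$. Then $|V_0|\ge n/4-d/2\ge n/5$. Apply Lemma 3 to $V_0$ and $Z_0$, with $w=6K/d$, to obtain $W_0$. Put $V_1=V_0\setminus W_0$.

*Step 2: Reserving permissions for each tier.* Define
$$\beta_i=(L-i+1)^2K^{1-2^{i-L}}\quad(1\le i\le L),\qquad a_i=\sqrt{\beta_{i+1}K}\quad(1\le i<L).$$
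The $\beta_i$ decrease to $\beta_L=1$. For $i<L$ and $r=L-i$, we have
$$2a_i+\beta_{i+1}\le(2r+r^2)K^{1-2^{-r}}\le\beta_i. \tag{7}$$

For $i=1,\dots,L-1$, proceed as follows. Start with $Z_i=\emptyset$. While some $y\in V_i$ has $|\Gamma(y)\setminus\Gamma(Z_i)|>Ks/a_i$, add it to $Z_i$. Each addition enlarges $\Gamma(Z_i)$ by more than $k/a_i$, and by at least one. So $|Z_i|\le\min\{a_i,k\}$ at the end. Apply Lemma 3 to $V_i$ and $Z_i$, with $w=K/a_i$, to obtain $W_i$. Put
$$V_{i+1}=V_i\setminus(Z_i\cup W_i).$$
By (6), at most $2LQ<n/5$ elements are removed from $V_0$ in total. Hence $V_L\neq\emptyset$.

*Step 3: Building a chain backward.* Let $Y_L$ be a one-element subset of $V_L$. Suppose that $1\le i<L$ and that $Y_{i+1}\subseteq V_{i+1}$ has size at most $\beta_{i+1}$. By the choice of $W_i$, there is a set $Y_i\subseteq Z_i\cup W_i=V_i\setminus V_{i+1}$ with $Y_{i+1}\subseteq\mathrm{cl}(Y_i)$ and
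$$|Y_i|\le a_i+(K/a_i+1)\beta_{i+1}=2a_i+\beta_{i+1}\le\beta_i,$$
where the last step is (7). Finally, the choice of $W_0$ gives $Y'\subseteq W_0$ such that $|Y'|\le(6K/d+1)\beta_1$ and $Y_1\subseteq\mathrm{cl}(Y_0)$, where $Y_0=Z_0\cup Y'$. The set $Y_0$ misses $V_1$. So $Y_0,\dots,Y_L$ are pairwise disjoint.

*Step 4: The user who cannot be served.* Let $S$ be the union of the $Y_i$ with $i$ even. Using $K\ge d$ and $1/\alpha=2-2^{1-L}\ge3/2$, we get
$$|S\setminus Z_0|\le\Big(\frac{6K}{d}+L\Big)\beta_1\le\frac{4L^3K^{1/\alpha}}{d}\le\frac{4L^3\mu}{(100L^2)^{3/2}}<\frac\mu4 .$$
So $S$ has the form (5). It contains the even-indexed sets $Y_i$ and misses the odd-indexed ones. Since $Y_i\subseteq\mathrm{cl}(Y_{i-1})$, induction gives $Y_i\subseteq X_i$ for all $i$. Thus $X_L\ne\emptyset$, and $S$ is not realized by Lemma 1. □

## 5 Algorithms

We first assign roles from a given catalog, and then construct small catalogs.

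### 5.1 Role Assignment

**Algorithm 1.** Tiered Role Assignment

```
Input:  roles C_1,...,C_k, a set S, and a number L
Output: tiers T_1,...,T_L realizing S, or "impossible"
1: Compute the residues X_0,...,X_L of S.
2: If X_L is nonempty, return "impossible".
3: For i = 1,...,L, let T_i be the roles disjoint from X_(i-1).
```

The algorithm takes $O(Lkn)$ time and is correct by the proof of Lemma 1. For $L=2$, it is essentially the conservative heuristic of [14, Algorithm 3].

### 5.2 Catalogs for Two Tiers

Our building block is the standard random construction of list-disjunct matrices [5], [7], applied to a prescribed family.

**Lemma 4.** *Let $n\ge3$, and let $a\ge b\ge1$ be real. Let $\mathcal F$ be a family of at most $M\ge1$ subsets of $[n]$, each of size at most $a$. Some catalog of at most $9a(b^{-1}\log M+\log n)$ roles satisfies $|\mathrm{cl}(X)\setminus X|<b$ for all $X\in\mathcal F$.*

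**Proof.** Take $N=\lfloor8a(b^{-1}\log M+\log n)\rfloor+1$ independent random roles, each containing each permission independently with probability $1/(2a)$. Let $\ell=\lceil b\rceil\le2a$. Fix $X\in\mathcal F$ and an $\ell$-set $F$ disjoint from $X$.

A role misses $X$ with probability at least $1/2$. Independently, it meets $F$ with probability at least $1-e^{-\ell/(2a)}\ge\ell/(4a)$. Hence $\Pr[F\subseteq\mathrm{cl}(X)]\le e^{-N\ell/(8a)}$. The union bound over all pairs $(X,F)$ is at most $Mn^\ell e^{-N\ell/(8a)}<1$. □

**Theorem 3.** *Under (1), $R_2(m,n,d)\le9(d\log n+\Phi)$.*

**Proof.** Let $\ell$ attain the minimum in $\Phi$. Apply Lemma 4 to the users with $a=d$ and $b=\ell$, and add an $\ell$-disjunct catalog of size $t(\ell,n)$. Every user $S$ has $|X_1|<\ell$. Therefore $\mathrm{cl}(X_1)=X_1$ and $X_2=X_1\cap S=\emptyset$. □

### 5.3 Catalogs for More Tiers

**Theorem 4.** *Under (1), $R_L(m,n,d)=O\big((d+(d\mu)^\alpha)\log n\big)$, with a constant independent of $L$.*

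**Proof.** Put $D=(d\mu)^\alpha$ and $\rho=\sqrt{d\mu}/D\le1$, and define
$$b_i=\max\{1,\;2^{-i}D\rho^{2^i}\}.$$
This sequence is nonincreasing, and $b_0=\sqrt{d\mu}\in(1,d]$. Since $D\rho^{2^L}=1$, we have $b_L=1$. Let $r$ be the first index with $b_r=1$. Then
$$b_{i-1}^2/b_i\le2^{2-i}D\qquad(1\le i\le r). \tag{8}$$

There are at most $n^{2\mu}$ distinct users. Apply Lemma 4 to them with $a=d$ and $b=b_1$. This costs at most $(18b_0^2/b_1+9d)\log n$ roles.

For $2\le i\le r$, apply Lemma 4 to all sets of size at most $b_{i-1}$, with $a=b_{i-1}$ and $b=b_i$. This costs at most $27(b_{i-1}^2/b_i)\log n$ roles.

Take all these roles together with the role $[n]$. By (8), their number is at most $(9d+108D)\log n+1$. For each user, $X_i\subseteq\mathrm{cl}(X_{i-1})\setminus X_{i-1}$, so induction gives $|X_i|<b_i$ for $1\le i\le r$. Thus $X_r=\emptyset$. The role $[n]$ ensures $\mathrm{cl}(\emptyset)=\emptyset$, so $X_L=\emptyset$ too. □

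### 5.4 A Deterministic Construction

An *$(n,a,r)$-selector* is a family of subsets of $[n]$ such that every $a$-set $A$ has at least $r$ elements $z$ for which some member meets $A$ in exactly $\{z\}$. For all $r\le a\le n$, Chlebus and Kowalski [4] explicitly construct selectors of size $O\big(\frac{a^2}{a-r+1}\operatorname{polylog}n\big)$.

**Theorem 5.** *For $2\le d\le n$, there is an explicit two-tier universal catalog of $O(d^{4/3}\operatorname{polylog}n)$ roles.*

**Proof.** If $n<2d$, use singletons. Otherwise, let $\ell=\lceil d^{2/3}\rceil$, and combine an $(n,d+\ell,d+1)$-selector with an $(n,\ell+1,\ell+1)$-selector. Their total size is as claimed.

Let $|S|\le d$, and let $F$ be an $\ell$-set disjoint from $S$. Extend $S\cup F$ to a set of size $d+\ell$. The first selector isolates $d+1$ of its elements, and one of them lies in $F$. So $F\not\subseteq\mathrm{cl}(S)$, which shows $|X_1|<\ell$. The second selector is $\ell$-disjunct, so $X_2=\emptyset$. □

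## 6 Comparison of the Bounds

**Corollary 1 (Given users).** *If $d\ge2$ and $d^{4/3}\le n\le m\le2^d$, then*
$$R_2(m,n,d)=\Theta(d\log n+\Phi).$$
*If also $n\le d^\gamma$, then, with constants depending only on $\gamma$,*
$$R_2(m,n,d)=\Theta\big(d\log n+(d\log m)^{2/3}\big).$$

**Proof.** The first statement combines Theorems 1 and 3. For the second, let $z=(d\log m)^{1/3}$, so that $d^{1/3}\le z\le d^{2/3}$. We show $\Phi=\Theta(z^2)$.

If $\ell\le z$, then $d\log m/\ell\ge z^2$. If $\ell>z$, then (2) and $n\ge z^2$ give $t(\ell,n)\ge z^2/2$. Thus $\Phi\ge z^2/2$.

For the upper bound, take $\ell=\lceil z\rceil\le d$, $\kappa=\lceil3\gamma\rceil$, and a prime $q\in(\kappa\ell,2\kappa\ell]$. Then $q^\kappa\ge d^\gamma\ge n$, so (3) gives $\Phi\le z^2+4\kappa^2\ell^2$. □

In this polynomial range, the worst case stays at $\Theta(d\log n)$ roles until $\log m$ reaches order $\sqrt d\,(\log n)^{3/2}$. Only then does the number of users affect its order.

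**Corollary 2 (Universal catalogs).** *If $L\ge2$, $d\ge2$, and $n\ge d^{4/3}$, then*
$$\Omega\left(d^{\,1+\frac1{2^L-1}}\,\frac{\log n}{L^3\log d}\right)\le U_L(n,d)\le O\left(d^{\,1+\frac1{2^L-1}}\log n\right).$$
*If instead $3\le n<d^{4/3}$, then $U_2(n,d)=\Theta(n)$.*

**Proof.** Apply Theorems 2 and 4 with $m=n^{2d}$, so that $\mu=d$. In the second case, singletons give $U_2\le n$, and the lower bound follows from $U_2(n,d)\ge U_2(n,\lfloor n^{3/4}\rfloor)$. □

**Corollary 3 (Number of tiers).** *Let $c$ be a sufficiently large constant, and let $n\ge d^{4/3}$. As $d\to\infty$, the least $L\ge2$ with $U_L(n,d)\le c\,d\log n$ is $(1+o(1))\log_2\log_2d$.*

**Proof.** For $L=\lceil\log_2\log_2d\rceil+2$, we have $d^{1/(2^L-1)}\le2$, so this $L$ suffices. If a smaller $L$ suffices, Corollary 2 gives $d^{1/(2^L-1)}=O(L^3\log d)$. Hence $2^L=\Omega(\log d/\log\log d)$. □

TABLE 1
Size of a Universal Catalog for $n\ge d^{4/3}$

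| Model | Lower bound | Upper bound |
|---|---|---|
| Grants only | $n$ | $n$ |
| Denials only (known) | $\Omega(\min\{d^2,n\})$ | $O(d^2\log n)$ |
| EBMD | $\Omega(d^{4/3}\log n/\log d)$ | $O(d^{4/3}\log n)$ |
| Three tiers | $\Omega(d^{8/7}\log n/\log d)$ | $O(d^{8/7}\log n)$ |

## 7 Related Work

EBMD is due to Lu et al. [13], [14], who give hardness results and heuristics. Uzun et al. [18] give optimization models. These works seek a good decomposition of a given matrix. Alternating unions of rectangles also appear in the Boolean hierarchy of communication complexity [15], where polynomial differences in the number of rectangles are not distinguished. We know of no earlier study of Problems 1 and 2 for $L\ge2$.

The closest results concern disjunct matrices, also called cover-free families [6], [8], [9], [12], [16]. It is known that $t(d,n)=O(d^2\log n)$, and that $t(d,n)=\Omega(d^2\log n/\log d)$ for $2\le d\le\sqrt n$. Recent work sharpens the constant in the quadratic lower bound [11]. Together with counting, the classical construction places $U_2(n,d)$ between orders $d\log n$ and $d^2\log n$.

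Several of our tools come from that literature. Reducing to a short list of candidates is the principle of two-stage group testing [5]. There the second stage is chosen after the list is known, whereas our roles are shared by all users. The product bound in Step 3 of Theorem 1 follows Agarwal et al. [1], with the proof by positive correlation given by Aldridge [2]. Lemma 3 adapts the private-subset argument of [8], [9], and the greedy choice of $Z_i$ resembles the removal of large sets in [6], [16]. What we add is to chain these arguments across tiers that may reuse the same roles, while controlling the number of users.

The residues are a finite version of Hausdorff's construction of difference chains. Alternating correction of false positives also underlies Bloom filter cascades [3], [17], which use random hashing to store one given set. The recurrence behind Theorem 4 is the one in Valiant's parallel algorithm for finding a maximum [19].

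## 8 Conclusions

Grants and denials together can serve users with few permissions using polynomially fewer roles than either needs alone. For $n\ge d^{4/3}$, a universal EBMD catalog has exponent $4/3$ in $d$, and each further tier lowers the exponent. For two tiers and $n\le m\le2^d$, our bounds agree up to a constant. For universal catalogs with a fixed number of tiers, a factor $O(\log d)$ remains open, as it does for disjunct matrices. The roles we construct are combinatorial and need not have business meaning. The lower bounds hold for every choice of roles.
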